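\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Effects of the Number of Receivers on the\\ Quantized Secret-Key Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A satellite broadcasts independent symbols from a fixed finite symmetric constellation over independent Gaussian channels. They reach an eavesdropper and $m$ trusted receivers, whose noise variance is $Q$ times hers. With two one-bit receivers, the secret key (SK) capacity is known to be $O(1/Q^2)$. We ask how many receivers are needed to reach the order $1/Q$. When $Q$ is large and $k$ receivers need the key, $2\le k\le Q$, we show that the SK capacity is $\Theta(\min\{m,Q\}/Q^2)$, with or without quantization. Up to $m=Q$, the rate of a key common to all receivers therefore grows in proportion to their number. When $k=o(Q)$ and $m/Q\to\infty$, the SK capacity is asymptotic to $Jv/(2Q)$ nats, where $v$ is the eavesdropper's minimum mean-square error and $J$ is the Fisher information kept by the quantizer. In this regime, one-bit quantization costs exactly a factor $2/\pi$. Finally, if $k\le Q$ and the eavesdropper does not quantize, no coded modulation of any power improves the order.
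\end{abstract}

\section{Introduction}
In the source model of secret key (SK) agreement, terminals turn dependent observations into a common key by talking over an authenticated public channel \cite{Mau93,AC93}. Maurer's satellite setting shows that this is possible even when the eavesdropper, Eve, receives a broadcast signal better than the terminals do \cite{Mau93,MW99}; see \cite{GGK20} for general conditions. Jost, Maurer, and Ribeiro \cite{JMR18} measured the price of such a disadvantage. For two terminals and binary symmetric channels, they showed that the best rate is of order $1/Q^2$, where $Q$ is the channel quality ratio. G\"unl\"u, Maurer, and Ribeiro \cite{GMR21} proved the bound $O(1/Q^2)$ for binary phase shift keying (BPSK), Gaussian noise, and one-bit quantizers. They conjectured that the order becomes $1/Q$ when the quantizers are removed.

A satellite, however, is heard by many receivers. The multiterminal SK capacity, with or without helpers, is known when Eve has no observation \cite{CN04}, and general bounds are available when she has one \cite{CN04,GA10}. Independent pairwise keys can be merged along spanning trees \cite{YR07,NYBNR10}. In the satellite setting all pairs draw on the same signal, and time sharing a two-party protocol along a tree gives $k$ terminals a rate of order only $1/(kQ^2)$. Group keys over broadcast channels are studied in \cite{SFDPA10,SMFD16}, where the rate for erasure channels does not depend on the group size. Those protocols rely on a transmitter that joins the discussion, which the satellite does not do.

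We show that the number of receivers decides between the orders $1/Q^2$ and $1/Q$, and that quantization affects only the constant. The main step is a protocol in which $\Theta(Q^2)$ pairs of one-bit receivers extract jointly secret keys, each of rate $\Omega(1/Q^2)$, from the \emph{same} satellite symbols. These keys then let helpers pool their observations in private. This yields the exact leading term of the SK capacity when $m/Q\to\infty$ and $o(Q)$ receivers need the key, although Eve's channel is $Q$ times better than that of every participant.

\section{Problem Definition and Main Results}
Logarithms are natural. The satellite sends $n$ independent and identically distributed (i.i.d.) copies of a symbol $R$ and takes no further part. The symbol takes finitely many values, has the same law as $-R$, and has power $P=\E R^2>0$. BPSK is the case $R=\pm w$. Receiver $j\in\{1,\dots,m\}$ measures
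\[
X_j=R+\sqrt{Q}\,N_j,
\]
and Eve holds either $Z=R+N_0$ or $Z=\sgn(R+N_0)$. The noises are independent standard Gaussians. In both cases
\[
v=\E\big(R-\E[R|Z]\big)^2>0,\qquad s=1-v/P<1 .
\]

A \emph{quantizer} is a fixed symmetric partition of the line into finitely many intervals, with a threshold at zero. Each receiver keeps only the cell containing $X_j/\sqrt Q$. For a standard Gaussian $N$ and a cell $c$, put
\[
p_c=\Pr[N\in c],\qquad z_c=\E[N|N\in c],\qquad J=\sum_c p_cz_c^2 .
\]
The one-bit quantizer has $J=2/\pi$. We also allow unquantized receivers, and then set $J=1$.

Receivers $1,\dots,k$, where $2\le k\le m$, are \emph{key holders}. The others are trusted helpers, from whom the key need not be hidden. All receivers may use private randomness and any finite number of public messages. We denote the transcript by $F$.

\begin{defn}
A rate is achievable if, for every $\delta>0$ and all large $n$, some protocol gives the key holders outputs $K_1,\dots,K_k\in\mathcal K$ such that $n^{-1}\log|\mathcal K|$ is at least that rate and
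\[
\Pr[K_1=\dots=K_k]\ge1-\delta,\qquad \log|\mathcal K|-H(K_1|F,Z^n)\le\delta .
\]
The SK capacity $S(k,m,Q)$ is the supremum of the achievable rates.
\end{defn}

Unless stated otherwise, constants depend only on the law of $R$, the quantizer, and the choice of $Z$.

\subsection{Main Results}
\begin{thm}\label{thm:order}
There are constants $c,C,Q_0>0$ such that, for all $Q\ge Q_0$ and $2\le k\le m$,
\[
c\min\Big\{\frac m{Q^2},\frac1{Q+k}\Big\}\le S(k,m,Q)\le C\min\Big\{\frac m{Q^2},\frac1Q\Big\}.
\]
In particular, $S(k,m,Q)=\Theta(\min\{m,Q\}/Q^2)$ for $k\le Q$.
\end{thm}

\begin{thm}\label{thm:exact}
Let $Q\to\infty$, and let $k$ and $m$ depend on $Q$ with $k=o(Q)$. Then
\[
Q\,S(k,m,Q)\to\frac{Jv}{2}\quad\text{if and only if}\quad \frac mQ\to\infty .
\]
\end{thm}

\begin{remark}
The model of \cite{GMR21} has BPSK and one-bit quantizers at all parties, including Eve. For $k=o(Q)$ and $m/Q\to\infty$, Theorem~\ref{thm:exact} gives
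\[
S(k,m,Q)\sim\frac{w^2\big(1-\erf(w/\sqrt2)^2\big)}{\pi Q}.
\]
To first order, this is the rate one receiver could share with the satellite itself if the satellite could join the discussion.
\end{remark}

The next result shows that a better transmitter cannot replace the additional receivers.

\begin{thm}\label{thm:coded}
Suppose Eve does not quantize. For each $n$, let $R^n$ have any publicly known law with finite second moments, with arbitrary memory and power. Every achievable rate is at most $\min\{2(m-1)/Q^2,\,1/(2Q)\}$.
\end{thm}

\begin{coro}
Suppose no party quantizes, and let $S^*$ be the SK capacity optimized over the inputs of Theorem~\ref{thm:coded}. For large $Q$ and $k\le Q$, we have $S^*=\Theta(\min\{m,Q\}/Q^2)$. If $k=o(Q)$ and $m/Q\to\infty$, then $S^*\sim1/(2Q)$.
\end{coro}

The corollary follows from the three theorems because $v$ can be made arbitrarily close to $1$. Indeed, a Gaussian input has $v=P/(1+P)$, and $v$ is weakly continuous in the input law \cite{WV12}.

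Section~\ref{sec:upper} contains all the converse proofs. Section~\ref{sec:tools} develops the step common to our protocols, and Sections~\ref{sec:lower} and~\ref{sec:exact} complete the proofs of Theorems~\ref{thm:order} and~\ref{thm:exact}.

\section{SK Capacity Upper Bounds}\label{sec:upper}
For a real random variable $U$ and an observation $\cE$, write
\[
\nu(U|\cE)=\big\|\E[U|\cE]\big\|_2 .
\]
This is a seminorm in $U$, is at most $\|U\|_2$, and does not decrease when $\cE$ is refined.

Represent the quantizer output $c$ by $\xi=z_c/\sqrt J$. Taylor expansion gives $\Pr[c|R]=p_c(1+z_cR/\sqrt Q+O(1/Q))$. Averaging over $R$ given $\cE$ and expanding the divergence, we obtain
\begin{equation}\label{eq:weak}
I(\xi;\cE)=\frac{J}{2Q}\,\nu(R|\cE)^2+O(Q^{-3/2})
\end{equation}
uniformly over all Markov chains $\xi-R-\cE$.

Now let $\cE$ be a randomized function of $Z^n$. Let $\mmse_\cE(u)$ be the per-symbol minimum mean-square error of $R^n$ given $\cE$ and a further observation $\sqrt u R^n+N^n$. Put $h=(m-1)/Q$. Merging receivers $2,\dots,m$ and applying the two-party converse \cite{Mau93,AC93} to the whole block gives
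\begin{align}
(1-\delta)\log|\mathcal K|-\delta-\log2&\le I(X_1^n;X_2^n,\dots,X_m^n|\cE)\label{eq:cut}\\
&=\frac n2\int_0^{1/Q}\big[\mmse_\cE(u)-\mmse_\cE(u+h)\big]\,du .\label{eq:immse}
\end{align}
For the equality, write the information as $I(X_1^n;R^n|\cE)-I(X_1^n;R^n|\cE,X_2^n,\dots,X_m^n)$. The signal-to-noise ratios of independent Gaussian observations add, and the derivative of mutual information in this ratio is half the minimum mean-square error \cite{GSV05}. If receiver $1$ quantizes, \eqref{eq:cut} also holds with $\xi_1^n$ in place of $X_1^n$.

\begin{IEEEproof}[Upper bound in Theorem~\ref{thm:order}]
Take $\cE$ constant. Pinsker's inequality and $I(R;\sqrt uR+N)\le Pu/2$ give $P-\mmse_\cE(u)\le\|R\|_\infty^2Pu$. Hence the integrand in \eqref{eq:immse} is at most $\min\{P,\|R\|_\infty^2Pm/Q\}$.
\end{IEEEproof}

For BPSK and $m=2$, this elementary bound reads $S\le w^4/Q^2$ even without quantization. The two-party conjecture of \cite{GMR21} is therefore false.

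\begin{IEEEproof}[Converse in Theorem~\ref{thm:exact}]
Take $\cE=Z^n$. Use \eqref{eq:immse} for unquantized receivers. For quantized receivers, apply \eqref{eq:weak} to both terms of $I(\xi_1;Z,X_2,\dots,X_m)-I(\xi_1;Z)$. In either case,
\[
Q\,S(k,m,Q)\le\frac J2\big(v-\mmse_Z(m/Q)\big)+o(1).
\]
The function $\mmse_Z$ is positive and nonincreasing. Thus $\limsup QS\le Jv/2$, with strict inequality along any subsequence on which $m/Q$ is bounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:coded}]
As in the intrinsic information bound \cite{MW99}, we let Eve degrade her observation. For $\sigma\in[1/2,1]$ she can produce $\cE=\sqrt\sigma R^n+N'^n$ with standard Gaussian noise $N'^n$. Then $\mmse_\cE(u)=f(\sigma+u)$, where $f$ is nonincreasing. Rescaling the observation is an estimator with error $1/x$ at ratio $x$, so $0\le f(x)\le1/x$. Therefore
\[
\int_{1/2}^1\big[f(\sigma+u)-f(\sigma+u+h)\big]d\sigma\le\int_{1/2}^{1/2+h}f(\sigma+u)\,d\sigma\le2h .
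\]
For some $\sigma$, which may depend on the law of $R^n$, \eqref{eq:immse} is thus at most $2nh/Q$. For $\sigma=1$ it is at most $n/(2Q)$.
\end{IEEEproof}

\section{Folding and Projection}\label{sec:tools}
We use two standard consequences of Slepian--Wolf coding and universal hashing \cite{BBCM95,MW00,CN04}. Both concern $n$ i.i.d. copies, with $K,K',Y$ finite-valued. A string is \emph{secret from} an observation if it is uniform and independent of that observation, up to a total variation distance exponentially small in $n$.
\begin{itemize}
\item[(H1)] Holders of $K^n$ and $K'^n$ can agree, with exponentially small error, on a key of any rate below $H(K|\cE)-H(K|K')$. The key and the single public message are functions of $K^n$. The key is secret from $\cE^n$ and the message.
\item[(H2)] Let $Y$ be a bit string and $a<H(Y|\cE)$. There is a bijection of bit strings such that the first $\lfloor na/\log2\rfloor$ bits of the image of $Y^n$ are secret from $\cE^n$. One can take multiplication by a suitable nonzero element of a binary field.
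\end{itemize}
Exponentially small distances suffice for the secrecy condition in our definition.

If $B$ is a uniform sign and $\tau=\E[B|\cE]$, the power series of the binary entropy gives
\begin{equation}\label{eq:bit}
\E\tau^2\le2I(B;\cE)\le\E\tau^2+\E\tau^4\le2\E\tau^2 .
\end{equation}

\begin{lem}\label{lem:cont}
If $\|U\|_4,\|U'\|_4\le A$ and $D(P_{U\cE}\|P_{U'\cE'})\le\delta$, then $\nu(U|\cE)\le\nu(U'|\cE')+4A\delta^{1/8}$. In particular,
\begin{equation}\label{eq:side}
\nu(U|\cE,W)\le\nu(U|\cE)+4\|U\|_4\,I(U;W|\cE)^{1/8}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $U_a$ be $U$ clipped to $[-a,a]$. Then $\|U-U_a\|_2\le A^2/a$, and
\[
\nu(U_a|\cE)^2=\max_{|f|\le a}\E\big[2U_af(\cE)-f(\cE)^2\big].
\]
The integrand lies in $[-3a^2,a^2]$. By Pinsker's inequality, passing to the primed law changes the maximum by at most $4a^2\sqrt{\delta/2}$. Hence $\nu(U|\cE)\le\nu(U'|\cE')+2A^2/a+2a\delta^{1/4}$. Take $a=A\delta^{-1/8}$. For \eqref{eq:side}, compare with the law under which $U$ and $W$ are independent given $\cE$.
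\end{IEEEproof}

To \emph{fold} a symmetrically distributed vector $\sigma^L$ means to draw an independent uniform sign $C$ and publish $\theta=C\sigma^L$. This is the first message of Maurer's repetition protocol \cite{Mau93}. Since $C$ is independent of $\theta$,
\begin{equation}\label{eq:fold}
\nu(C|\theta,\cE)^2\le2I(C;\theta,\cE)\le2I(\sigma^L;\cE)
\end{equation}
whenever $C$ is independent of $(\sigma^L,\cE)$.

\begin{lem}\label{lem:fold}
Let $(\sigma_l,U_l)_{l\le L}$ be i.i.d., with $\sigma_l$ a uniform sign and $|U_l|\le A$. Suppose $I(\sigma^L;U^L,\cE)\le\delta\le1$. Fold $\sigma^L$ into $\theta$ and put $G=\langle\theta,U^L\rangle/\sqrt L$. Then $\|G\|_4=O(A)$ and
\[
\nu(G|\theta,\cE)\le\Big(\frac1L\sum_l\nu(U_l|\cE)^2\Big)^{1/2}+O(A\delta^{1/8}).
\]
\end{lem}
\begin{IEEEproof}
By \eqref{eq:bit}, the bounded i.i.d. terms $\sigma_lU_l$ have mean at most $A\sqrt{2\delta/L}$ in absolute value. This gives the moment bound. The vector $\theta$ is uniform and $I(\theta;U^L,\cE)\le\delta$. If $\theta$ were independent of $(U^L,\cE)$, the moment bound would still hold and $\nu(G|\theta,\cE)$ would equal the first term. Apply Lemma~\ref{lem:cont}.
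\end{IEEEproof}

Define $\rho>0$ and $V$ by
\[
\E[\sgn X_j|R]=\erf\big(R/\sqrt{2Q}\big)=\rho V,\qquad \E V^2=1,
\]
and put $\mu=\E[\xi V]$. As $Q\to\infty$, we have $V\to R/\sqrt P$ uniformly, $\rho^2\sim2P/(\pi Q)$, and $\mu^2\sim JP/Q$. For the one-bit quantizer, $\xi=\sgn X_j$ and $\mu=\rho$.

Suppose $\cE$ consists of $Z$ and the measurements of $\ell$ receivers other than the one holding $\xi$. These measurements carry at most $\ell P/(2Q)$ nats about $R$. Since $\nu(R|Z)^2=sP$, \eqref{eq:side} and \eqref{eq:weak} give
\begin{equation}\label{eq:eve}
\nu(V|\cE)\le\sqrt s+O\big((\ell/Q)^{1/8}\big)+o(1),\qquad I(\xi;\cE)=\frac{\mu^2}2\big(\nu(V|\cE)^2+o(1)\big).
\end{equation}

Both protocols use the following \emph{block step}, with parameters $t,\eta\in(0,1)$. A block has $L=\lfloor t/\mu^2\rfloor$ symbols. Each of $M\le\eta L$ receivers, the \emph{folders}, folds its vector $\xi_i^L$ into $\theta_i$ using a sign $C_i$. Let $\Theta$ be the matrix with rows $\theta_i$, and put $G_i=\langle\theta_i,V^L\rangle/\sqrt L$. The variable $\sqrt L\,C_iG_i$ is a sum of bounded i.i.d. terms of mean $\mu$. Hence, as $Q\to\infty$,
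\begin{equation}\label{eq:G}
\E[C_iG_i]\to\sqrt t,\qquad \E G_i^2\to1+t,\qquad\|G_i\|_4=O(1).
\end{equation}

Other receivers, the \emph{projectors}, now derive one noisy bit about each $G_i$. Each bit carries only $O(1/Q)$ nats about the signal, so the bits of one projector must reveal even less about each other. We achieve this by making the one-bit observations nearly Gaussian before projecting them.

\begin{lem}\label{lem:proj}
Let $Q$ be large, depending on $t$ and $\eta$. From $\Theta$, the signs of its measurements, and private randomness, a projector can compute signs $Y_1,\dots,Y_M$, each uniform, such that
\[
g_i:=\E\big[Y_i\,\big|\,R^L,\Theta,(Y_{i'})_{i'\ne i}\big]=\gamma(G_i+\Delta_i),\qquad\|\Delta_i\|_2=O(\eta).
\]
Here $\gamma=\sqrt{2/\pi}\,\lambda\eta e^{-\eta^2/2}\rho$ for a constant $\lambda\in(0,1]$.
\end{lem}
\begin{IEEEproof}
Up to row signs, $\Theta$ has independent bounded entries given $R^L$, with means $O(L^{-1/2})$. An $M\times L$ matrix with $M\le L$ and independent, bounded, centered entries has operator norm $O(\sqrt L)$, except with probability $2e^{-L}$ \cite[Theorem~4.4.5]{Ver18}. So, for a constant $\lambda$, the matrix $A=\lambda\Theta/\sqrt L$ has norm at most one outside an event of that probability. When its norm exceeds one, redefine $A=0$. The rows $e_i$ of $[A,\,(I-AA^{\mathsf T})^{1/2}]$ are then orthonormal.

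Let $\sigma_l$ be the projector's signs and $\varphi$ the standard Gaussian density. For $l\le L$, the projector independently draws $x_l$ with density $\varphi(x)(1+\sigma_l\sin\eta x)$. It appends $M$ independent standard Gaussians and sets $Y_i=\sgn\langle e_i,x\rangle$. Negating $R^L$, all noises, all $C_i$, and $x$ preserves the joint law and $\Theta$ but negates $Y_i$. Thus $Y_i$ is uniform.

Condition on $(R^L,\Theta)$ and put $r_l=\rho V_l$. The vector $x$ has density $\prod_{l\le L}(1+r_l\sin\eta x_l)$ relative to the standard Gaussian law. The logarithmic derivative of this density along $e_i$ is
\[
\Psi=\eta\sum_{l\le L}A_{il}\,r_l\,\frac{\cos\eta x_l}{1+r_l\sin\eta x_l}.
\]
The fractions are independent. Each has mean $\E\cos\eta N=e^{-\eta^2/2}$ and, by the symmetry of $N$, second moment
\[
\E\frac{\cos^2\eta N}{1+r_l\sin\eta N}=\E\frac{\cos^2\eta N}{1-r_l^2\sin^2\eta N}\le1 .
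\]
Hence $\Psi$ has mean $\beta=\eta e^{-\eta^2/2}\sum_lA_{il}r_l$ and variance at most $\eta^4\max_lr_l^2=O(\eta^4\rho^2)$.

Let $x^\perp$ be the component of $x$ orthogonal to $e_i$. Given $x^\perp$, the score of $\langle e_i,x\rangle$ relative to $\mathcal N(\beta,1)$ is $\Psi-\beta$. By the Gaussian logarithmic Sobolev inequality \cite{Gro75}, its divergence from $\mathcal N(\beta,1)$ is at most $\frac12\E[(\Psi-\beta)^2|x^\perp]$. Pinsker's inequality gives
\[
\E\Big(\E[Y_i|x^\perp]-\erf(\beta/\sqrt2)\Big)^2\le\operatorname{Var}\Psi=O(\eta^4\rho^2).
\]
The other $Y_{i'}$ are functions of $x^\perp$, so the same bound holds for $g_i$ by Jensen's inequality.

Finally, $|\erf(\beta/\sqrt2)-\sqrt{2/\pi}\,\beta|\le\beta^2$, and $\|\beta^2\|_2=O(\eta^2\rho^2)$ by \eqref{eq:G}. Outside the exceptional event, $\sqrt{2/\pi}\,\beta=\gamma G_i$. That event contributes $O(e^{-L/4})$ to $\|\Delta_i\|_2$.
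\end{IEEEproof}

\section{SK Capacity Lower Bound}\label{sec:lower}
We first give a second-moment criterion for advantage distillation. It is a variant of the repetition-code arguments in \cite{Mau93,MW99,GGK20}, stated so as to be uniform in Eve's observation.

\begin{lem}\label{lem:distill}
Let $p,q\in(0,1]$ and $c_0>pq$. There are $\ell$, $\kappa>0$, and a two-party protocol, depending only on $p,q,c_0$, with the following property. Suppose the parties hold signs $B,D$ with
\[
\E[BD]\ge c_0,\qquad\nu(B|\cE)\le p,\qquad\nu(D|\cE)\le q .
\]
From $\ell$ i.i.d. copies, the protocol produces $K,K'\in\{0,\pm1\}$ and a transcript $F'$ with $H(K|\cE^\ell,F')-H(K|K')\ge\kappa$.
\end{lem}
\begin{IEEEproof}
For a small $\eps$, the parties draw signs $B',D'$ with conditional means $\eps qB$ and $\eps pD$. Let $\tau_B,\tau_D,\tau$ be the conditional means of $B,D,BD$ given $\cE$. For $u=\pm1$,
\[
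\pi_u:=\Pr[B'=D'=u|\cE]=\tfrac14\big(1+\eps^2pq\tau+u\eps(q\tau_B+p\tau_D)\big).
\]
Since $\|q\tau_B+p\tau_D\|_2\le2pq$, expanding the square root gives
\begin{align*}
a:=2\E\sqrt{\pi_+\pi_-}&\ge a_0:=\tfrac12\big(1+\eps^2pq(c_0-2pq)-A\eps^4\big),\\
\Pr[B'\ne D']&\le d_0:=\tfrac12\big(1-\eps^2pq\,c_0\big),
\end{align*}
with an absolute constant $A$. Fix $\eps$ so small that $a_0>d_0$ and $|\log(\pi_+/\pi_-)|\le1$.

The first party folds $B'^\ell$ into $u^\ell$ using a sign $K$. The second accepts if $u^\ell=K'D'^\ell$ for some sign $K'$. Otherwise both set their outputs to zero. Then $\Pr[K\ne K']\le d_0^\ell$, and Fano's inequality gives $H(K|K')=O(\ell d_0^\ell)$.

Tell Eve whether $B'^\ell=D'^\ell$, and count her uncertainty only on that event. The entropy of a sign is at least its smaller probability, so
\[
H(K|\cE^\ell,F')\ge\frac12\sum_{u^\ell}\E\min\Big\{\prod_l\pi_{u_l}(\cE_l),\prod_l\pi_{-u_l}(\cE_l)\Big\}=\frac{a^\ell}2\,\E_*e^{-|W|/2}.
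\]
Here $W=\sum_lu_l\log(\pi_+(\cE_l)/\pi_-(\cE_l))$, and under $\E_*$ the pairs $(u_l,\cE_l)$ are i.i.d. with law $a^{-1}\sqrt{\pi_+\pi_-}\,dP_\cE$ for each value of $u_l$. The terms of $W$ are symmetric and bounded by one, so $\E_*|W|\le\sqrt\ell$. By Jensen's inequality the last display is at least $\frac12a_0^\ell e^{-\sqrt\ell/2}$. Take $\ell$ large.
\end{IEEEproof}

\begin{prop}\label{prop:pairs}
There are constants $c_1,c_2>0$ such that the following holds for large $Q$. Given two disjoint sets of at most $c_1Q$ one-bit receivers each, all pairs with one member in each set can simultaneously agree on keys of rate $c_2/Q^2$. The concatenation of these keys is secret from $(F,Z^n)$.
\end{prop}
\begin{IEEEproof}
Use the one-bit quantizer, and let both sets have size at most $\eta L$. One set folds and the other projects. In this proof $o(1)$ refers to the iterated limit $Q\to\infty$, then $\eta\to0$, then $t\to0$. All estimates are uniform in the sizes of the sets.

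\emph{Protocol.} Run the block step on $L$ blocks, indexed by $b$. Folder $i$ obtains signs $C_{i,b}$, and projector $j$ obtains signs $Y_{ij,b}$. For every $i$, projector $j$ folds $(Y_{ij,b})_{b\le L}$ into $y_{ij}$ using a sign $D_{ij}$. Folder $i$ then uses fresh randomness to draw a sign $B_{ij}$ with mean $\sin(\eta T_{ij})$, where
\[
T_{ij}=\frac1{\sqrt L}\sum_by_{ij,b}\,C_{i,b}.
\]
We fix a pair $(i,j)$ and drop its indices. We will verify the hypotheses of Lemma~\ref{lem:distill} for $(B,D)$ against an Eve who also knows the variables $B,D$ of all other pairs.

\emph{One block.} Let $\cO$ consist of $Z^L$ and of the observed signs and private randomness of all participants other than $i$ in a block. There are $O(\eta Q)$ such participants. Also $I(\xi_i^L;V^L,\cO)\le L\rho^2\le t$ by \eqref{eq:bit}. Thus \eqref{eq:fold}, \eqref{eq:eve}, and Lemma~\ref{lem:fold} give
\begin{equation}\label{eq:one}
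\nu(C|\theta_i,\cO)\le\sqrt t\,(\sqrt s+o(1)),\qquad\nu(G|\theta_i,\cO)\le\sqrt s+o(1).
\end{equation}
Obtain $\cE_b$ from $(\theta_i,\cO)$ in block $b$ by deleting the observations and randomness of $j$ and keeping its outputs $Y_{i'j,b}$ for $i'\ne i$. Then \eqref{eq:one} also holds given $\cE_b$.

Given the satellite symbols of the block and $\Theta$, the outputs of $j$ are independent of the data of all other parties. Hence $g_b$ is the conditional mean of $Y_b$ given these symbols, $C_b$, and $\cE_b$. By Lemma~\ref{lem:proj} and \eqref{eq:G},
\begin{equation}\label{eq:corr}
\alpha:=\E[Y_bC_b]=\gamma\sqrt t\,(1+o(1)).
\end{equation}

\emph{The other pairs.} Put $W=(B_{ij'})_{j'\ne j}$, so that $H(W)\le\eta L$. Let $\mathcal R$ consist of the signs $D$ of all other pairs and of the random numbers with which the other folders draw their signs $B$. Set
\[
\cV=(\cE_1,\dots,\cE_L,\mathcal R,W).
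\]
Then $(y,\cV)$ determines Eve's observations, all public messages, and the signs $B,D$ of all other pairs.

Let $\mathcal T_b$ denote all variables of block $b$, and put $\cV_b=(\cV,\mathcal T_1,\dots,\mathcal T_{b-1})$. The blocks and $\mathcal R$ are independent, so the chain rule gives
\[
\sum_bI(\mathcal T_b;\cV_b|\cE_b)=\sum_bI(\mathcal T_b;W|\cE^L,\mathcal R,\mathcal T^{b-1})\le\eta L .
\]
By \eqref{eq:side} and concavity, passing from $\cE_b$ to $\cV_b$ raises the bounds in \eqref{eq:one} by $O(\eta^{1/8})$ in root mean square over $b$. With Lemma~\ref{lem:proj}, this yields
\begin{equation}\label{eq:avg}
\frac1L\sum_b\nu(C_b|\cV_b)^2\le t(s+o(1)),\qquad\frac1L\sum_b\nu(g_b|\cV_b)^2\le\gamma^2(s+o(1)).
\end{equation}

\emph{Eve's estimate of $D$.} The variable $W$ is a function of $(C^L,\cE^L,\mathcal R)$ and independent randomness. Therefore $\E[Y_b|\cV_b]=\E[g_b|\cV_b]$. Since $|g_b|\le1$, separating the cases $|G_b|\ge|\Delta_b|$ and $|G_b|<|\Delta_b|$ gives $g_b^4\le16\gamma^4G_b^4+4\gamma^2\Delta_b^2$. Hence $\E g_b^4=o(1)\gamma^2$. By \eqref{eq:fold}, \eqref{eq:bit}, and \eqref{eq:avg},
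\begin{equation}\label{eq:D}
\nu(D|y,\cV)^2\le2I(Y^L;\cV)\le2\sum_bI(Y_b;\cV_b)\le L\gamma^2(s+o(1)).
\end{equation}

\emph{Eve's estimate of $B$.} The same property of $W$ and \eqref{eq:bit} give
\[
I(Y^L;C^L,\cV)=\sum_bI(Y_b;C_b,\cE_b)\le L\,\E g_1^2=O(\eta^2).
\]
Apply Lemma~\ref{lem:fold} to the pairs $(Y_b,C_b)$ and use \eqref{eq:avg}. We get $\|T\|_4=O(1)$ and $\nu(T|y,\cV)\le\sqrt t(\sqrt s+o(1))$. As $|\sin x-x|\le x^2$,
\begin{equation}\label{eq:B}
\nu(B|y,\cV)\le\eta\sqrt t\,(\sqrt s+o(1)).
\end{equation}

\emph{The correlation of $B$ and $D$.} The products $Y_bC_b$ are i.i.d. signs of mean $\alpha$. With $\phi=\eta/\sqrt L$,
\[
\E[BD]=\E\sin\Big(\phi\sum_bY_bC_b\Big)=\operatorname{Im}\,(\cos\phi+\mathrm i\,\alpha\sin\phi)^L .
\]
The modulus of this power lies in $[1-\eta^2/2,1]$, and its argument is $L\arctan(\alpha\tan\phi)=O(\eta^2)$. By \eqref{eq:corr},
\begin{equation}\label{eq:BD}
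\E[BD]=\eta\sqrt t\cdot\sqrt L\gamma\,(1+o(1)).
\end{equation}

\emph{Key extraction.} By \eqref{eq:D}--\eqref{eq:BD}, the product of our bounds on $\nu(B|y,\cV)$ and $\nu(D|y,\cV)$ is $(s+o(1))\E[BD]$, and $s<1$. Fix $t$ and then $\eta$ small enough. Since $\sqrt L\gamma$ has a positive limit as $Q\to\infty$, Lemma~\ref{lem:distill} applies with one triple $(p,q,c_0)$ for all pairs and all large $Q$.

Every pair runs that protocol and then (H1). Add the independent randomness that the other pairs use in these steps to $(y,\cV)$. Each key is then secret from $Z^n$, the full transcript, and all other keys. Replacing the keys one at a time by independent uniform strings shows that their concatenation is secret. Each key can have rate $\kappa/(2\ell L^2)$, and $L=\Theta(Q)$, which gives $c_1$ and $c_2$.
\end{IEEEproof}

\begin{IEEEproof}[Lower bound in Theorem~\ref{thm:order}]
Every receiver knows the signs of its measurements. Put $m_0=\lfloor c_1Q\rfloor$. Split a group of $d$ receivers, $2\le d\le m_0$, into halves of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and apply Proposition~\ref{prop:pairs}. This puts a key on each edge of a complete bipartite graph.

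We merge these keys by tree packing \cite{YR07,NYBNR10}. By symmetry, every edge lies in the same fraction $(d-1)/(\lfloor d/2\rfloor\lceil d/2\rceil)$ of the spanning trees. Divide each key equally among the trees containing its edge. In each tree, forward one piece to all vertices, using the other pieces as one-time pads. The group obtains a key of rate
\[
\frac{c_2}{Q^2}\cdot\frac{\lfloor d/2\rfloor\lceil d/2\rceil}{d-1}\ge\frac{c_2d}{4Q^2}.
\]
If $m\le m_0$, take $d=m$. Otherwise, cover the key holders by $\lceil(k-1)/(m_0-1)\rceil$ groups of size $m_0$, all containing receiver $1$. Give the groups equal, disjoint shares of the symbols. Receiver $1$ then encrypts the first group key with each of the others. The resulting rate is $\Omega(1/(Q+k))$.
\end{IEEEproof}

\section{An Asymptotically Optimal Protocol}\label{sec:exact}
Proposition~\ref{prop:pairs} gives the helpers a total key rate that does not vanish with $Q$. We use it to tell some of them, in private, the values $G_i$ singled out by the key holders. A helper who knows $G_i$ can then stand in for the satellite.

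\begin{IEEEproof}[Achievability in Theorem~\ref{thm:exact}]
It suffices to treat quantized receivers, since fine quantizers have $J$ arbitrarily close to one. Fix $\eps,t,\eta\in(0,1)$ and an integer $r$. Here $o(1)$ refers to $Q\to\infty$, then $r\to\infty$, then $\eta\to0$, then $t\to0$. Since $(m-k)/Q\to\infty$, we can choose among the helpers $m_0=\lfloor c_1Q\rfloor$ \emph{collectors} and $rm_0$ other receivers, the \emph{reporters}.

\emph{Keys among helpers.} Divide the first $\eps n$ symbols into $r$ equal parts and the reporters into $r$ equal groups. Apply Proposition~\ref{prop:pairs} once per part. Every collector--reporter pair obtains a key of $\eps c_2n/(rQ^2)$ nats, and these keys are jointly secret.

\emph{Private reports.} Run the block step on the remaining symbols. The key holders fold their full quantizer outputs and the reporters project. This is allowed because $k\le\eta L$ for large $Q$. Assign $n'=\lfloor(1-\eps)n/(Lm_0)\rfloor$ separate blocks to each collector. By Lemma~\ref{lem:proj} and \eqref{eq:bit}, the output $Y^k$ of a reporter in one block satisfies
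\[
H(Y^k|R^L,\Theta)\ge\sum_{i=1}^k\big(\log2-\E g_i^2\big)\ge k\log2-O(k/Q).
\]
For each collector, the reporter applies (H2) to its outputs in that collector's blocks. All but $O(n'k/Q)$ of the resulting bits are secret from the satellite symbols and the matrices $\Theta$. The reporter publishes those bits and sends the rest under a one-time pad. The pad uses $O(nk/(tQ^3))$ nats. Because $k=o(Q)$, the pair's key is long enough for large $Q$.

Given the satellite symbols and the matrices $\Theta$, the reporters' outputs are independent of each other, of Eve's observations, and of the key holders' data. The reporters' messages are therefore jointly secret from Eve's observations, the key holders' data, and the earlier transcript. They can be ignored in the secrecy analysis below.

\emph{Keys for the key holders.} In each of its blocks, a collector computes the average $\bar Y_i$ of the $rm_0$ reports about key holder $i$. These reports are conditionally i.i.d. given $(R^L,\Theta)$, so Lemma~\ref{lem:proj} gives
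\[
\|\bar Y_i/\gamma-G_i\|_2\le O(\eta)+\frac1{\gamma\sqrt{rm_0}}=O\Big(\eta+\frac1{\eta\sqrt r}\Big).
\]
By \eqref{eq:bit}, the Cauchy--Schwarz inequality, and \eqref{eq:G},
\[
I(C_i;\bar Y_i)\ge\frac{(\E[C_i\bar Y_i])^2}{2\,\E\bar Y_i^2}\ge\frac t2(1-o(1)).
\]
Let $\cO$ consist of $Z^L$ and the observations and signs $C_{i'}$ of all other key holders. Since $k=o(Q)$, \eqref{eq:fold} and \eqref{eq:eve} give
\[
I(C_i;\theta_i,\cO)\le\frac t2(s+o(1)).
\]
By (H1), key holder $i$ and the collector obtain a key of $\frac t2(1-s-o(1))$ nats per block. This key is secret from Eve's view together with the keys of all other key holders, so all these keys are jointly secret.

Each collector encrypts the key it shares with receiver $1$ with each of its other $k-1$ keys. All key holders thus learn all keys of receiver $1$. The common key has rate
\[
(1-\eps)\frac{t}{2L}(1-s-o(1))=(1-\eps)\frac{JP(1-s)-o(1)}{2Q}.
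\]
As $P(1-s)=v$ and $\eps$ is arbitrary, $\liminf QS\ge Jv/2$.
\end{IEEEproof}

\section{Conclusion}
For finite symmetric constellations and at most $Q$ key holders, the SK capacity of the Gaussian satellite setting is of order $1/Q$ exactly when there are $\Omega(Q)$ trusted receivers. One-bit receivers suffice. With $o(Q)$ key holders and $m/Q\to\infty$, we determined the leading term, in which quantization appears only through the factor $J$.

We did not determine the leading constant for bounded $m/Q$, and the constants in Theorem~\ref{thm:order} are not optimized. When $k/Q\to\infty$, our bounds $\Omega(1/k)$ and $O(1/Q)$ do not match. If the lower one is the true order, then the rate of a key common to all receivers is largest for a group of size $\Theta(Q)$.

\end{document}
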